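\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xs}{X^\star}
\newcommand{\Xh}{\widehat X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Price of Low Memory in Gaussian Low-Rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algorithm with room for a dense $n\times n$ matrix can estimate a rank-$r$ matrix by reading $O(rn)$ Gaussian measurements once each. We determine how many reads are needed when only $S$ bits are kept from one read to the next. Consider $p\ge Crn$ noiseless dense Gaussian measurements of a matrix of unit Frobenius norm, a fixed target accuracy, and $Crn\log^2n\le S\le n^2/\log^2n$. With $\Lambda=\log(n^2/S)$, the optimal number of reads is $\Theta(rn\Lambda)$ if their order is fixed in advance, and $\Theta\big(rn\Lambda/\log(2+\min\{p/(rn),\Lambda\})\big)$ if it is chosen adaptively. The lower bounds allow unlimited computation, random access and rereading, and they already rule out a constant correlation with the unknown matrix. Both are attained by one step of singular value projection with a randomized SVD, applied in the adaptive case to measurements with large responses.
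\end{abstract}

\section{Introduction}\label{sec:intro}
In low-rank matrix recovery, an unknown $\Xs\in\R^{n\times n}$ of rank $r\ll n$ is observed through
\begin{equation}\label{eq:model}
y_j=\ip{A_j}{\Xs},\qquad j=1,\dots,p.
\end{equation}
We take the $A_j$ to be independent with standard Gaussian entries. Then $p=O(rn)$ measurements suffice, and $\Xs$ can be found by convex relaxation \cite{RFP,CP} or by singular value projection (SVP) \cite{SVP}.

At large scale, storage becomes the obstacle. The answer consists of $O(rn)$ numbers, but the gradient of the data error is a dense matrix with $n^2$ entries. Becker, Cevher and Kyrillidis \cite{BCK} avoid forming it. They pass the gradient implicitly to a randomized SVD \cite{HMT}, which only multiplies it by thin matrices. Factored methods \cite{BM,JNS} and sketching methods \cite{YUTC} save memory in other ways. All of these methods return to the measurements many times. In the experiments of \cite{BCK}, a few power iterations are enough and the slowdown is mild, while guarantees such as \cite{HIS} lose a factor $\log n$. This leaves a basic question. Is low memory free, or must every algorithm pay for it?

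Known lower bounds restrict either the operations or the access pattern. A logarithmic number of steps is needed to find a planted spike by matrix--vector queries \cite{SER}. Kacham and Woodruff \cite{KW} show that $\Omega(\log(n^2/k)/\log\log n)$ rounds are needed when each round makes $k$ noisy linear measurements chosen by the algorithm. Neither result limits an algorithm that computes arbitrary functions of the data. Dudeja and Hsu \cite{DH} allow arbitrary functions during passes in a fixed order. For a noisy rank-one matrix, they bound the product of samples, passes and memory from below by about $n^2$, which adds nothing to the count of degrees of freedom once the memory can hold the answer. For one-pass linear regression, \cite{SSV,OAI1} bound the cost of \emph{high precision}. Our question is already present at constant precision.\footnote{Superlinear lower bounds with unrestricted random access are known for some decision problems \cite{BSSV}. They are proved by fixing all but a small fraction of the input. Here that step would reveal $\Xs$.}

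In this paper we answer the question up to constant factors, for fixed accuracy and $Crn\log^2n\le S\le n^2/\log^2n$. The algorithm may read any measurement at any time and compute any function of it, but it keeps only $S$ bits between reads. We prove that if the order of the reads does not depend on the data, then their number must be of order $rn\log(n^2/S)$. The same bound holds for adaptive orders when $p=O(rn)$. A randomized SVD of the first SVP step attains it. In these settings, the power iterations in the scheme of \cite{BCK} therefore account for the true cost of not storing the gradient.

With more measurements, adaptivity helps. An algorithm can scan the data once and then iterate only on measurements with large $|y_j|$. This saves a factor of up to $\log\log(n^2/S)$, and we prove that no other use of adaptivity saves more.

The main step of the lower bound concerns a single measurement. Suppose that $A_j$ is revisited many times while the rest of the algorithm learns about $\Xs$. We show that the total information extracted from it is bounded, up to a constant factor and a small error, by what one low-dimensional linear sketch of $A_j$ would give. That sketch is determined at the time of the last visit. This leads to a recursion for the growth of information, similar to the one used for matrix--vector queries in \cite{SER}. To handle exact measurements, we use moments of projected densities and inverse Gram determinants, a device taken from \cite{SSV,OAI1}. We need a sharper form of it, in which the projected density is compared with a Gaussian density up to a small additive error.

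\section{Preliminary material}\label{sec:prelims}
Notation: $\|\cdot\|$ is the Euclidean norm, which for matrices is the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\proj_F$ for the orthogonal projection onto a subspace $F$, and $\proj_r$ for a best rank-$r$ approximation. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural and $n\ge2$. Throughout,
\[
s=rn,\qquad \Lambda=\log\frac{n^2}{S},\qquad L=2+\min\Big\{\frac{p}{rn},\,\Lambda\Big\}.
\]

\subsection{Algorithms with bounded memory}
\begin{definition}\label{def:alg}
An \emph{algorithm with $S$ bits and $T$ reads} has a state in $\{0,1\}^S$, initially zero. At step $t=1,\dots,T$ it chooses an index $j_t$ as a function of $t$ and its state. It then draws a new state from a distribution that is an arbitrary Borel function of $t$, the old state and $(A_{j_t},y_{j_t})$. Its output $\Xh$ is a function of the final state. All rules may depend on a random seed that is independent of the data and is not counted as memory. The algorithm is \emph{oblivious} if $j_t$ depends only on $t$ and the seed.
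\end{definition}

Streaming with any number of passes is oblivious. So are sampling with replacement and reshuffling between passes. Applying the measurement operator to a factored matrix takes $p$ reads, as does multiplying the gradient by a thin matrix. Thus finite-precision implementations of the low-memory methods above fit the definition.

\subsection{Random low-rank matrices}
Let $\pi$ be the law of $X=UU^T/\sqrt r$, where $U$ is a uniformly random $n\times r$ matrix with orthonormal columns. Such an $X$ is positive semidefinite, has rank $r$ and $\|X\|=1$, and its nonzero eigenvalues are equal. The lower bound uses the low-rank structure only through the following lemma.

\begin{lemma}\label{lem:prior}
Let $c_0=10^{-3}$, let $n$ exceed an absolute constant, and let $r/n\le\theta\le c_0/4$. If $X\sim\pi$ and $F\subset\R^{n\times n}$ is a subspace of dimension at most $\theta n^2$, then
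\begin{gather}
\E\|\proj_FX\|^2\le3\theta,\qquad \E\exp\big(c_0s\|\proj_FX\|^2\big)\le2e^{\theta s},\label{eq:conc}\\
\E\big[\dist(X,F)^{-2}\,\one\{\dist(X,F)^2<\tfrac12\}\big]\le e^{-c_0s/10}.\label{eq:smallball}
\end{gather}
\end{lemma}

\subsection{The randomized SVD}
\begin{theorem}[{\cite[Theorems 9.1 and 9.2]{HMT}}]\label{thm:HMT}
Let the columns of $V$ be $r$ leading right singular vectors of $M\in\R^{n\times n}$. Let $\Omega\in\R^{n\times\ell}$ be such that $V^T\Omega$ has rank $r$, and let $\proj_Y$ project onto the range of $Y=(MM^T)^qM\Omega$. Then
\[
\|M-\proj_YM\|_{\rm op}\le\Big(1+\|\Omega\|_{\rm op}^2\,\|(V^T\Omega)^\dagger\|_{\rm op}^2\Big)^{1/(4q+2)}\sigma_{r+1}(M).
\]
\end{theorem}
Suppose that $\Omega$ consists of independent random signs and that $Cr\le\ell\le n$. With probability at least $0.99$, we have $\|\Omega\|_{\rm op}\le C\sqrt n$ and $\|(V^T\Omega)^\dagger\|_{\rm op}\le2/\sqrt\ell$ \cite[Theorem 5.39]{Ver}. The choice $q=\lceil\log(Cn/\ell)\rceil$ then gives
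\begin{equation}\label{eq:rsvd}
\|M-\proj_YM\|_{\rm op}\le2\sigma_{r+1}(M).
\end{equation}

\section{Algorithm}\label{sec:algorithm}
The first step of SVP projects a multiple of $\sum_jy_jA_j$ onto the matrices of rank $r$. When $\|\Xs\|=1$ and $y_j$ is given, $A_j$ equals $y_j\Xs$ plus Gaussian noise whose law does not depend on $y_j$. Thus the signal-to-noise ratio of a measurement is proportional to $y_j^2$, while every read has the same cost. Algorithm~\ref{alg:main} pays once to find measurements with large responses and reuses them in every power iteration.\footnote{Large responses are selected for statistical reasons in some initializations for phase retrieval, such as \cite{WGE}. Here the purpose is to make repeated multiplication cheaper.} It works in exact integer arithmetic so that its memory can be counted in bits.

\begin{algorithm}[t]
\caption{Low-memory projection with selected measurements}\label{alg:main}
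\begin{algorithmic}[1]
\REQUIRE rank $r$, threshold $B\ge0$, scan length $p_1$, batch size $b$, block size $\ell$, number of power iterations $q$
\STATE Let $J$ be the first $b$ indices $j\le p_1$ with $|y_j|\ge B$; fail if there are fewer than $b$
\STATE Define $M=\sum_{j\in J}\sign(y_j)\,\texttt{round}(n^2A_j)$ \COMMENT{Not stored; a product with $M$ or $M^T$ takes $b$ reads}
\STATE $Y\leftarrow M\Omega$, where $\Omega$ is an $n\times\ell$ matrix of random signs
\FOR{$i=1,\dots,q$}
\STATE $Y\leftarrow M(M^TY)$
\ENDFOR
\STATE $Z\leftarrow M^TY$
\RETURN $\proj_r\big(Y(Y^TY)^\dagger Z^T\big)$, scaled to unit norm
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
For each $\zeta\in(0,\frac12]$ there is a constant $C_\zeta$ with the following property. Assume that
\begin{equation}\label{eq:range}
p\ge C_\zeta rn\qquad\text{and}\qquad C_\zeta rn\log^2n\le S\le n^2/\log^2n.
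\end{equation}
Algorithm~\ref{alg:main} can be run with $S$ bits, either obliviously with at most $C_\zeta rn\Lambda$ reads or adaptively with at most $C_\zeta rn\Lambda/\log L$ reads, so that the following holds. For each $\Xs$ of rank at most $r$ with $\|\Xs\|=1$, the output satisfies $\|\Xh-\Xs\|\le\zeta$ with probability at least $0.9$ over the measurements and $\Omega$.
\end{theorem}

With $Cn^2\log n$ bits one can instead store $M$, and $O(rn/\zeta^2)$ reads are enough.

\section{Optimality}\label{sec:lower}
Our main result is that no algorithm does better. Write $\cos(\Xh,\Xs)=\ip{\Xh}{\Xs}/(\|\Xh\|\|\Xs\|)$, with value zero if $\Xh=0$.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all $n,r,p$ and all $rn\le S\le n^2$. Let $\Xs\sim\pi$ be observed through the noiseless Gaussian measurements \eqref{eq:model}. Consider an algorithm with $S$ bits and $T$ reads, and assume that either
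\begin{enumerate}
\item[(i)] the algorithm is oblivious and $T\le c\,rn\Lambda$, or
\item[(ii)] the algorithm is arbitrary and $T\le c\,rn\Lambda/\log L$.
\end{enumerate}
Then
\[
\E\cos^2(\Xh,\Xs)\le C\Big(\frac{S}{n^2}\Big)^{1/140}.
\]
\end{theorem}

The proof allows the rules of the algorithm to depend on all of its earlier states. So the theorem also holds when $p$ machines hold one measurement each and make $T$ broadcasts of $S$ bits. It extends to independent additive noise, since an algorithm can generate such noise from its seed.

\begin{corollary}[Tight tradeoff]\label{cor:tight}
Fix $\zeta\in(0,\frac12]$ and assume \eqref{eq:range} with $C_\zeta$ large enough. Consider algorithms with $S$ bits that achieve $\|\Xh-\Xs\|\le\zeta$ with probability $0.9$ for each unit-norm $\Xs$ of rank at most $r$. The least possible number of reads is
\[
\Theta_\zeta(rn\Lambda)\ \text{ among oblivious algorithms},\qquad
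\Theta_\zeta\Big(\frac{rn\Lambda}{\log L}\Big)\ \text{ among all algorithms}.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. An error of at most $1/2$ implies $\cos^2(\Xh,\Xs)\ge3/4$, so a successful algorithm has $\E\cos^2(\Xh,\Xs)>1/2$ under $\pi$. Condition \eqref{eq:range} forces $n$ to be large and $S/n^2$ to be small. Hence Theorem~\ref{thm:lower} gives the lower bounds.
\end{proof}

For example, let $r\le n^{0.9}$ and $C_\zeta rn\log^2n\le S\le n^{1.99}$. With $p=\Theta(rn)$, every algorithm needs the equivalent of $\Omega(\log n)$ sweeps through the data. No choice of step size, momentum, oversampling or factorization removes this factor. With $p\ge rn\log n$, the optimal number of reads is $\Theta(rn\log n)$ for oblivious algorithms and $\Theta(rn\log n/\log\log n)$ in general.

\section{Conclusion}
For dense Gaussian measurements and fixed accuracy, low memory costs a logarithmic factor in the number of reads, and the randomized SVD pays no more than is necessary. Adaptive access recovers at most a doubly logarithmic factor, which is obtained by selecting large responses.

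We have not optimized the constants or the dependence on $\zeta$. The lower bound also does not cover the Pauli measurements used for tomography in \cite{BCK}. Each of those is described by $O(\log n)$ bits, so a whole data set of nearly minimal size fits in nearly linear memory.

\appendix
\section{Proofs}

\subsection{The upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:range} we may assume that $n$ is large in terms of $\zeta$. For large absolute constants $C_1,C_2$, take
\[
b=\Big\lceil\frac{C_1rn}{\zeta^2(1+B^2)}\Big\rceil,\qquad \ell=\Big\lfloor\frac{S}{C_2n\log^2n}\Big\rfloor,\qquad q=\lceil\log(Cn/\ell)\rceil .
\]
Then $Cr\le\ell\le n$. Since $\log^2n\le e^\Lambda$, we also have $q\le C\Lambda$.

The oblivious version uses $B=0$ and $p_1=b$. The adaptive version does the same if $L$ is below a large constant depending on $\zeta$. Otherwise it uses $B^2=\frac12\log L$ and $p_1=\lfloor rn\sqrt L\rfloor\le p$. In that case $\PP(|y_j|\ge B)\ge L^{-1/3}$ and $b\le rn/2$, so line 1 succeeds with probability at least $0.99$. The number of reads is at most $p_1+(2q+2)b$. Since $\sqrt L\le C\Lambda/\log L$, this is within the stated bounds.

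With probability at least $0.99$, all entries of the matrices that are read are at most $n$ in magnitude. We let the algorithm fail otherwise. Each multiplication then adds $O(\log n)$ bits to an entry, so the iterates occupy $O(n\ell\log^2n)$ bits. The set $J$ occupies $O(b\log n)$ bits. The total is at most $S$.

Condition on $y$ and put $h=\sum_{j\in J}|y_j|$. For a standard Gaussian matrix $G$,
\[
\sum_{j\in J}\sign(y_j)A_j\ \overset{d}{=}\ h\Xs+\sqrt b\,\big(G-\ip G\Xs\Xs\big).
\]
With probability at least $0.99$ over $y$ and $G$, we have $h\ge b\max\{B,\frac12\}\ge b\sqrt{1+B^2}/3$, $\|G\|_{\rm op}\le3\sqrt n$ and $|\ip G\Xs|\le\sqrt n$. Rounding changes each $A_j$ by at most $1/n$ in operator norm. Hence $M'=M/(n^2h)$ satisfies
\[
\|M'-\Xs\|_{\rm op}\le\frac{4\sqrt{bn}+b/n}{h}\le\eta:=\frac{\zeta}{20\sqrt r}.
\]
It follows that $\sigma_{r+1}(M')\le\eta$, and \eqref{eq:rsvd} gives $\|\proj_YM'-\Xs\|_{\rm op}\le3\eta$. Truncation to rank $r$ at most doubles this error, so $\|\proj_r(\proj_YM')-\Xs\|\le6\eta\sqrt{2r}\le\zeta/2$. Scaling to unit norm at most doubles it again.
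\end{proof}

\subsection{The random matrix}
\begin{proof}[Proof of Lemma~\ref{lem:prior}]
By orthogonal invariance, the second moment operator $\E[X\otimes X]$ has eigenvalue $r/n$ on the identity. It is a scalar of size at most $2/n^2$ on traceless symmetric matrices, and it vanishes on antisymmetric ones. This gives $\E\|\proj_FX\|^2\le r/n+2\theta\le3\theta$.

A $\kappa$-Lipschitz function on $SO(n)$ exceeds its mean by $t$ with probability at most $\exp(-(n-2)t^2/(24\kappa^2))$ \cite[Theorem 5.17]{Meckes}. The function $\|\proj_FX\|$ is $2/\sqrt r$-Lipschitz in $U$. So $\Delta=(\|\proj_FX\|-\sqrt{3\theta})_+$ satisfies $\PP(\Delta>t)\le e^{-st^2/200}$, and $\E e^{2c_0s\Delta^2}\le2$. Since $\|\proj_FX\|^2\le6\theta+2\Delta^2$, we obtain \eqref{eq:conc}.

We next bound a negative moment. Condition on all columns of $U$ except the first. The first is $u=g/\|g\|$, where $g$ is standard Gaussian in the orthogonal complement of the others. In that complement choose mutually orthogonal subspaces $V_1,W_1,\dots,V_{10},W_{10}$, each of dimension at least $n/50$. Since $\dim(V_i\otimes W_i)>\dim F$, there is a unit-norm $B_i\in V_i\otimes W_i$ orthogonal to $F$. Then $\dist(X,F)\ge|\ip{B_i}X|=|u^TB_iu|/\sqrt r$ for every $i$, and therefore
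\[
\dist(X,F)^{-4}\le r^2\prod_{i=1}^{10}|u^TB_iu|^{-2/5}.
\]
The variables $g^TB_ig$ are independent. Each is distributed as $\|B_ig\|$ times an independent standard normal, so $\E|g^TB_ig|^{-2/5}\le C\|B_i\|_{\r{}\rm op}^{-2/5}\le Cn^{1/5}$. Also, $u$ is independent of $\|g\|$ and $\E\|g\|^{-8}\ge n^{-4}$. Thus
\[
\E\dist(X,F)^{-4}\le r^2\,\frac{\prod_i\E|g^TB_ig|^{-2/5}}{\E\|g\|^{-8}}\le Cn^8 .
\]
By \eqref{eq:conc}, $\PP(\dist(X,F)^2<\frac12)\le2e^{-c_0s/4}$. The Cauchy--Schwarz inequality now gives \eqref{eq:smallball} for large $n$.
\end{proof}

\subsection{Projections of a perturbed Gaussian}
Theorem~\ref{thm:lower} is trivial for bounded $\Lambda$, so from now on $\Lambda$ exceeds a large absolute constant. Since $n\ge e^\Lambda$, the dimension is large too. Set
\[
\eps=(S/n^2)^{1/7}\ge n^{-1/7},\qquad N=\lceil S/\eps^3\rceil,\qquad D=\lceil N/\eps^3\rceil .
\]
Then $D+N\le4\eps n^2$, and we always apply Lemma~\ref{lem:prior} with $\theta=4\eps$.

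Let $\varphi_v$ be the density of the centered normal law with variance $v$, and let $\varphi=\varphi_1$. On any Euclidean space, $\gamma$ is the standard Gaussian measure. For $x\ne0$, let $\gamma_{x,t}$ be the law of $tx/\|x\|^2+\proj_{x^\perp}G$ with $G\sim\gamma$. This is $\gamma$ conditioned on $\ip Ax=t$. For a bounded Borel function $\nu\ge0$, put
\[
p_\nu(x,t)=\varphi_{\|x\|^2}(t)\int\nu\,d\gamma_{x,t}.
\]
If $A$ has density $\nu$ with respect to $\gamma$, then $p_\nu(x,\cdot)$ is a density of $\ip Ax$.

Part (a) of the next lemma, and the smoothing argument in its proof, follow the method of \cite{SSV,OAI1}. Part (b) is the sharper comparison that we need.

\begin{lemma}\label{lem:local}
Let $0\le\nu\le e^H$ and $\int\nu\,d\gamma=1$. Let $\mu$ be a finite measure of mass $m$. On its space, let $x$ be a measurable function with values in the unit ball and let $t$ be a measurable real function. Assume that for every subspace $F$ of dimension at most $N$,
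\begin{equation}\label{eq:spread}
\int\dist(x,F)^{-2}\,\one\{\dist(x,F)^2<\tfrac12\}\,d\mu\le\eta .
\end{equation}
\begin{enumerate}
\item[(a)] We have $\int p_\nu(x,t)^2\,d\mu\le e^{2H/N}(2m+\eta)$.
\item[(b)] If in addition $H\le\eps N$ and $\int x\otimes x\,d\mu\preceq(m/D)I$, then
\[
\int\Big(p_\nu(x,t)-\varphi_{\|x\|^2}(t)\,\one\{\|x\|^2\ge\tfrac12\}\Big)_+d\mu\le C(\eps m+\eta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take $N$ copies $(x_i,t_i)$ under $\mu^{\otimes N}$. Let $F_i$ be the span of $x_1,\dots,x_i$ and put $v_i=\dist(x_i,F_{i-1})^2\le1$. By \eqref{eq:spread}, whatever the earlier copies are,
\begin{equation}\label{eq:vi}
\int v_i^{-1/2}\,d\mu\le\int v_i^{-1}\,d\mu\le2m+\eta .
\end{equation}
In particular the $x_i$ are linearly independent almost everywhere. Let $\alpha_i$ be the solution of least norm to the equations $\ip\alpha{x_k}=t_k$ for $k\le i$, with $\alpha_0=0$. The norms $\|\alpha_i\|$ are nondecreasing. For $A\sim\gamma$, the joint density of $(\ip A{x_i})_{i\le N}$ at $(t_i)_{i\le N}$ is
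\begin{equation}\label{eq:joint}
\Phi=\prod_{i=1}^N\varphi_{v_i}\big(t_i-\ip{\alpha_{i-1}}{x_i}\big)=e^{-\|\alpha_N\|^2/2}\prod_{i=1}^N(2\pi v_i)^{-1/2}.
\end{equation}

We claim that for each bounded measurable $\chi\ge0$, with copies $\chi_i$,
\begin{equation}\label{eq:holder}
\int\chi\,p_\nu(x,t)\,d\mu\le e^{H/N}I(\chi)^{1/N},\qquad\text{where }I(\chi)=\int\chi_1\cdots\chi_N\,\Phi\,d\mu^{\otimes N}.
\end{equation}
To see this, let $Z_h(A)=\int\chi\,\varphi_h(t-\ip Ax)\,d\mu$. The moment $\int Z_h^N\,d\gamma$ is the integral $I(\chi)$ with $hI$ added to the covariance matrix that defines $\Phi$. Its integrand is at most a constant times $\prod_iv_i^{-1/2}$, which is integrable by \eqref{eq:vi}. So the moment tends to $I(\chi)$ as $h\downarrow0$. For bounded continuous $f\ge0$, dominated convergence also gives $\int fZ_h\,d\gamma\to\int\chi\,p_f(x,t)\,d\mu$. By H\"older's inequality with $N'=N/(N-1)$,
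\[
\int\chi\,p_f(x,t)\,d\mu\le\|f\|_{L^{N'}(\gamma)}\,I(\chi)^{1/N}.
\]
The left side is the integral of $f$ against a finite measure $\gamma'$. Approximation in $L^{N'}(\gamma+\gamma')$ extends the inequality to bounded Borel $f\ge0$. Finally, $\|\nu\|_{L^{N'}(\gamma)}\le e^{H/N}$. This proves \eqref{eq:holder}.

(a) Integrate the copies from last to first, using \eqref{eq:vi} and the Cauchy--Schwarz inequality. This gives $I(\chi)^{1/N}\le\|\chi\|_{L^2(\mu)}(2m+\eta)^{1/2}$, and (a) follows by duality.

(b) Let $\psi=\varphi_{\|x\|^2}(t)\one\{\|x\|^2\ge\frac12\}$. Let $\chi$ be the indicator of $\{p_\nu(x,t)>\psi\}$, and put $\beta=\int\chi\psi\,d\mu\le m$. Split $I(\chi)$ according to whether $\|\alpha_N\|^2$ exceeds $2N\log(1/\eps)$. By \eqref{eq:vi} and \eqref{eq:joint}, the part where it does is at most $\eps^N(2m+\eta)^N$.

On the other part, every $\|\alpha_i\|^2$ is at most $2N\log(1/\eps)$. Fix the first $i-1$ copies so that $\alpha_{i-1}$ satisfies this bound. The function $(v,t)\mapsto\varphi_v(t)$ is Lipschitz on $[\frac12,1]\times\R$, and $v_i=\|x_i\|^2-\|\proj_{F_{i-1}}x_i\|^2$. Using \eqref{eq:spread} where $v_i<\frac12$, we get
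\begin{align*}
\int\chi_i\,\varphi_{v_i}\big(t_i-\ip{\alpha_{i-1}}{x_i}\big)\,d\mu
&\le\beta+C\int\Big(|\ip{\alpha_{i-1}}{x}|+\|\proj_{F_{i-1}}x\|^2\Big)d\mu+\eta\\
&\le\beta+Cm\Big(\sqrt{2N\log(1/\eps)/D}+N/D\Big)+\eta\ \le\ \beta+C\eps m+\eta .
\end{align*}
Successive integration bounds this part by $(\beta+C\eps m+\eta)^N$. Thus $I(\chi)^{1/N}\le\beta+C(\eps m+\eta)$. Insert this and $e^{H/N}\le1+2\eps$ into \eqref{eq:holder}, and subtract $\beta$.
\end{proof}

\subsection{The information in one measurement}
We now isolate one measurement matrix $A$. In the application, $\tau$ is the history up to the last read of $A$. The factor $f_\tau$ comes from the reads of $A$, and $g_\tau$ comes from everything else.

Let $\tau$ range over a finite set. Let $f_\tau:\R^{n\times n}\to[e^{-H_\tau},1]$ and $g_\tau\ge0$ be Borel functions, put $\bar f_\tau=\int f_\tau\,d\gamma$, and assume that
\begin{equation}\label{eq:rect}
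\sum_\tau f_\tau(A)g_\tau(x)=1\ \text{ for all $A$ and all unit $x$},\qquad
\sum_\tau\bar f_\tau\sup_xg_\tau(x)\le\eps\,e^{c_0s/10}.
\end{equation}
For $z\in\R$, define $\PP_z$ by drawing $X\sim\pi$, then $A\sim\gamma_{X,z}$, and then $\tau$ with probability $f_\tau(A)g_\tau(X)$. Define $\PP_\circ$ in the same way, but with $A\sim\gamma$ independent of $X$. Thus $\PP_\circ=\int\PP_z\,\varphi(z)\,dz$. The likelihood ratio of $(\tau,X)$ between $\PP_z$ and $\PP_\circ$ is
\[
\rho_z(\tau,x)=\frac1{\bar f_\tau}\int f_\tau\,d\gamma_{x,z}>0.
\]

\begin{lemma}\label{lem:one}
Under \eqref{eq:rect}, there are subspaces $\cE_\tau\subset\R^{n\times n}$ of dimension $D$ such that for every $y\in\R$,
\[
\E_y\log\rho_y\le2(1+y^2)\,\E_y\|\proj_{\cE_\tau}X\|^2+C\eps\,\frac{\E_yH_\tau}S+e(y).
\]
Here $e\ge0$ is a function that depends only on $\eps$ and satisfies $\int e(y)\varphi(y)\,dy\le C\eps^{1/5}$.
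\end{lemma}
\begin{proof}
Put $\mu_\tau=\bar f_\tau g_\tau\pi$ and $\eta_\tau=\bar f_\tau\sup g_\tau\cdot e^{-c_0s/10}$. The masses $m_\tau$ of these measures sum to one, and $\sum_\tau\eta_\tau\le\eps$. Let $\cE_\tau$ be spanned by $D$ leading eigenvectors of $\int x\otimes x\,d\mu_\tau$. The remaining eigenvalues are at most $m_\tau/D$. We will take
\[
e(y)=C\eps^{1/5}+(y^2+3)\,\one\big\{(|y|+2)^2>\tfrac12\log(1/\eps)\big\},
\]
which has the stated mean.

\emph{Step 1: a crude bound.} By \eqref{eq:smallball}, Lemma~\ref{lem:local}(a) applies to $\nu=f_\tau/\bar f_\tau$, $\mu=\mu_\tau$, $\eta=\eta_\tau$ and $t=y$. Here $p_\nu=\varphi(y)\rho_y$. Summing over $\tau$ gives $\E_y[\rho_ye^{-2H_\tau/N}]\le20e^{y^2}$. By Jensen's inequality, each measure $\PP''\le\PP_y$ of mass $\delta$ satisfies
\begin{equation}\label{eq:crude}
\int\log\rho_y\,d\PP''\le\frac{2\,\E_yH_\tau}N+\delta\log\frac{20e^{y^2}}\delta .
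\end{equation}
Taking $\PP''=\PP_y$ proves the lemma when the indicator in $e(y)$ is one. So we assume $(|y|+2)^2\le\frac12\log(1/\eps)$. Then $1/\varphi(z)\le C\eps^{-1/4}$ whenever $|z-y|\le2$.

\emph{Step 2: comparison with a linear sketch.} Let
\[
W=\proj_{\cE_\tau}A,\qquad w=\ip WX,\qquad a=\|\proj_{\cE_\tau}X\|^2,\qquad X_\perp=X-\proj_{\cE_\tau}X.
\]
Under $\PP_\circ$, the variables $X$ and $W$ are independent given $\tau$. Let $\nu_{\tau,W}$ be the function $f_\tau(W+\cdot)$ on $\cE_\tau^\perp$, normalized to have Gaussian mean one. It is at most $e^{H_\tau}$. By Gaussian conditioning, the likelihood ratio of $(\tau,X,W)$ between $\PP_z$ and $\PP_\circ$ is
\[
\hat\rho_z=p_{\nu_{\tau,W}}(X_\perp,z-w)/\varphi(z).
\]
From now on, all measures are regarded as laws of $(\tau,X,W)$. Let $\mathcal G$ be the event $H_\tau\le\eps N$, and define
\[
\lambda_z=\one_{\mathcal G}\,\one\{a\le\tfrac12\}\,\varphi_{1-a}(z-w)/\varphi(z).
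\]
For $F\subset\cE_\tau^\perp$ we have $\dist(X_\perp,F)=\dist(X,\cE_\tau\oplus F)$. So \eqref{eq:smallball} gives \eqref{eq:spread} for $X_\perp$ under $\mu_\tau$, with $\eta=\eta_\tau$. Apply Lemma~\ref{lem:local}(b) for each $\tau$ in $\mathcal G$ and each value of $W$. Averaging over $W$ and summing over $\tau$, we obtain
\begin{equation}\label{eq:compare}
\E_\circ\big[\one_{\mathcal G}\,(\hat\rho_z-\lambda_z)_+\big]\le C\eps/\varphi(z)\qquad\text{for every }z.
\end{equation}

\emph{Step 3: changing the response.} Since $\cE_\tau$ depends on $A$, the sketch $W$ need not be Gaussian. We control its bias by varying $z$ while keeping the functions $f_\tau,g_\tau$ fixed. Put
\[
\Delta(z)=\varphi(z)\big(\E_\circ\lambda_z-\PP_z(\mathcal G)\big).
\]
We have $\int\lambda_z\varphi(z)\,dz\le\one_{\mathcal G}$ and $\int\PP_z(\mathcal G)\varphi(z)\,dz=\PP_\circ(\mathcal G)$, so $\int\Delta\le0$. By \eqref{eq:compare}, $\Delta\ge-\min\{C\eps,\varphi\}\ge-\sqrt{C\eps\varphi}$. Hence $\int\Delta_+\le C\sqrt\eps$. Consequently there is an $h$ with $1\le|h|\le2$ and $hy\ge0$ for which
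\begin{equation}\label{eq:shift}
\E_\circ\lambda_{y+h}\le1+C\eps^{1/4}.
\end{equation}

\emph{Step 4: the main term.} Let $\PP'=\min\{\hat\rho_y,\lambda_y\}\,\PP_\circ\le\PP_y$. Write its mass as $1-\delta$. By \eqref{eq:compare} and Markov's inequality,
\begin{equation}\label{eq:missing}
\delta\le\PP_y(\mathcal G^c)+C\eps^{3/4}\le\eps^2\,\E_yH_\tau/S+C\eps^{3/4}.
\end{equation}
Where $\lambda_y>0$, put $\bar a=a/(1-a)\le2a$ and $\xi=(w-ya)/(1-a)$. There the function $z\mapsto\log\lambda_z$ is quadratic:
\begin{equation}\label{eq:quadratic}
\log\lambda_{y+u}=\log\lambda_y+u\xi-\tfrac12u^2\bar a .
\end{equation}
Take $u=-y$ and use $\log\lambda_0\le-\frac12\log(1-a)\le\bar a/2$. This gives
\[
\log\lambda_y\le y\xi+\tfrac12(1+y^2)\bar a .
\]
Next take $u=h$ in \eqref{eq:quadratic}. By \eqref{eq:shift},
\[
\int\big(1+h\xi-\tfrac12h^2\bar a\big)\,d\PP'\le\int\frac{\lambda_{y+h}}{\lambda_y}\,d\PP'\le\E_\circ\lambda_{y+h}\le1+C\eps^{1/4}.
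\]
Therefore $\int y\xi\,d\PP'\le|y|\big(\int\bar a\,d\PP'+\delta+C\eps^{1/4}\big)$. Since $|y|\le(1+y^2)/2$, we conclude that
\[
\int\log\lambda_y\,d\PP'\le2(1+y^2)\,\E_ya+|y|\,(\delta+C\eps^{1/4}).
\]
The inequality $\log u\le u-1$ gives $\int\log(\rho_y/\lambda_y)\,d\PP'\le\E_\circ\rho_y-(1-\delta)=\delta$. Finally, apply \eqref{eq:crude} to $\PP''=\PP_y-\PP'$ and use $\delta\log(\eps/\delta)\le\eps$. The three bounds add up to
\[
\E_y\log\rho_y\le2(1+y^2)\,\E_ya+\frac{2\,\E_yH_\tau}N+C\log(1/\eps)\,(\delta+\eps^{1/4}).
\]
The lemma now follows from \eqref{eq:missing}.
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $X=\Xs$, fix the seed, and let $\Pi_t$ be the sequence of the first $t$ states. We may assume that $1\le T\le s\Lambda$.

We make two reductions. First, number the measurements in the order in which they are first read. They are independent and identically distributed given $X$, so this does not change the law of $(X,\Pi_T)$. Only $p'=\min\{p,T\}\le Ls$ measurements remain. The index $j_t$ is a function of $\Pi_{t-1}$, and it is constant in case (i). Second, at each step, replace the new state by a uniformly random one with probability $2^{-S}$. This changes $\E\cos^2(\Xh,X)$ by at most $T2^{-S}\le\eps$, and every transition probability becomes at least $e^{-2S}$.

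The responses $y_1,\dots,y_{p'}$ are independent standard normals, independent of $X$. Given $X$ and $y$, the matrices $A_j\sim\gamma_{X,y_j}$ are independent.

\emph{Step 1: epochs.} Divide the run into $k=\lceil T/b\rceil$ epochs ending at the times $t_i=\min\{ib,T\}$. We choose $b$ so that, outside a set of $y$ of probability at most $C\Lambda/s$, the set $J$ of indices read in any one epoch always satisfies
\begin{equation}\label{eq:epoch}
\sum_{j\in J}(1+y_j^2)\le c_0s/4 .
\end{equation}

In case (i), take $b=\lfloor c_0s/16\rfloor$. The sets $J$ are fixed, so Chebyshev's inequality applies to each of them.

In case (ii), take $B^2=C\log L$, with $C$ so large that $L\,\E[y_1^2\one\{|y_1|>B\}]\le c_0/16$. By Chebyshev's inequality, $\sum_{j\le p'}y_j^2\one\{|y_j|>B\}\le c_0s/8$ except with probability $C\Lambda/s$. Then \eqref{eq:epoch} holds for \emph{every} set of at most $b=\lfloor c_0s/(8+8B^2)\rfloor$ indices.

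In both cases $k\le\Lambda/140$ if the constant $c$ in the theorem is small enough. Define
\[
\beta=3k\eps s+C\eps T+\sum_{j\le p'}\big(24\eps(1+y_j^2)+e(y_j)\big),
\]
where $C$ is twice the constant in Lemma~\ref{lem:one}. Its mean is at most $Cs\Lambda\eps^{1/5}$, so $\beta\le s\eps^{1/10}$ except with probability $C\Lambda\eps^{1/10}$. The two exceptional sets have total probability at most $C\eps^{1/20}$. Fix $y$ outside them, and let $\PP$ and $\E$ be conditional on $y$.

\emph{Step 2: likelihood ratios.} For a history $\tau$, let $f_{j,\tau}(A)$ be the product of the transition probabilities at the steps of $\tau$ that read measurement $j$, evaluated at $A_j=A$. Given the data, $\tau$ has probability $\prod_jf_{j,\tau}(A_j)$. This is the usual product property of communication protocols.

Let $\QQ$ be the law of the same process, with the same $y$, when the $A_j\sim\gamma$ are independent of one another and of $X\sim\pi$. The likelihood ratio of $(X,\Pi_t)$ between $\PP$ and $\QQ$ is
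\[
R_t=\prod_j\rho_{j,t},\qquad \rho_{j,t}=\frac{\int f_{j,\Pi_t}\,d\gamma_{X,y_j}}{\int f_{j,\Pi_t}\,d\gamma}.
\]
Let $\Gamma=e^{c_0s/20}$. Let $\sigma$ be the first $t\le T$ at which $R_t>\Gamma$ or $R_t/\rho_{j,t}>\Gamma$ for some $j$, and let $\sigma=\infty$ if there is none. This is a stopping time for the filtration $\mathcal F_t$ generated by $(X,\Pi_t)$. The finite number
\[
K_i=\E\log R_{\sigma\wedge t_i}
\]
is the relative entropy of $\PP$ with respect to $\QQ$ on $\mathcal F_{\sigma\wedge t_i}$. By the Donsker--Varadhan inequality, every bounded $\mathcal F_{\sigma\wedge t_i}$-measurable variable $V$ satisfies
\begin{equation}\label{eq:DV}
\E V\le K_i+\log\E_\QQ e^V .
\end{equation}

\emph{Step 3: one measurement at a time.} Fix $i$ and $j$, and stop the run at time $\sigma\wedge t_i$. Let $\tau_j$ be its history up to and including the last read of $j$, or the empty history if $j$ was not read.

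Suppose that $X=x$ and $A_j=A$ are given and that the other matrices are drawn from $\gamma_{x,y_{j'}}$. The stopping rule depends only on $x$ and the history, and no factor involving $A$ occurs after $\tau_j$. So the probability that $\tau_j=\tau$ has the form $f_{j,\tau}(A)g_\tau(x)$. These probabilities sum to one, which is the first condition in \eqref{eq:rect}.

If $\tau$ has length $t\ge1$, then $\tau_j=\tau$ requires that the run reach $\tau$ and that $\sigma\ge t$. The ratio $R/\rho_j$ does not change at a read of $j$. Hence
\[
\bar f_{j,\tau}\,g_\tau(x)\le\bar f_{j,\tau}\,\one\{\sigma\ge t\}\prod_{j'\ne j}\int f_{j',\tau}\,d\gamma_{x,y_{j'}}
=\QQ(\Pi_t=\tau)\,\one\{\sigma\ge t\}\,\frac{R_{t-1}}{\rho_{j,t-1}}\le\Gamma\,\QQ(\Pi_t=\tau).
\]
The second sum in \eqref{eq:rect} is thus at most $(T+1)\Gamma\le\eps e^{c_0s/10}$.

So Lemma~\ref{lem:one} applies, with $H_\tau$ equal to $2S$ times the number of reads of $j$ in $\tau$. Its law $\PP_{y_j}$ is the true law of $(X,A_j,\tau_j)$, and its ratio $\rho_{y_j}$ is $\rho_{j,\sigma\wedge t_i}$. Call its subspaces $\cE_{j,\tau}$. For fixed $i$ and $y$, they are deterministic functions of $j$ and $\tau$. Summing over $j$ gives
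\begin{equation}\label{eq:sum}
K_i\le2\,\E\sum_j(1+y_j^2)\|\proj_{\cE_{j,\tau_j}}X\|^2+C\eps T+\sum_je(y_j).
\end{equation}

\emph{Step 4: the recursion.} By \eqref{eq:conc}, the indices with empty $\tau_j$ contribute at most $24\eps\sum_j(1+y_j^2)$ to the first term of \eqref{eq:sum}. We group the other indices by the epoch of their last read. For $i'\le i$, let
\[
\Xi_{i'}=\sum_j(1+y_j^2)\,\|\proj_{\cE_{j,\tau(j,i')}}X\|^2 .
\]
The sum is over the indices read in epoch $i'$ of the stopped run, and $\tau(j,i')$ is the history up to the last read of $j$ in that epoch. The grouped indices contribute at most $2\sum_{i'\le i}\E\,\Xi_{i'}$.

The variable $\Xi_{i'}$ is $\mathcal F_{\sigma\wedge t_{i'}}$-measurable. For each of the at most $T+1$ possible values of $\sigma\wedge t_{i'}$, its indices and subspaces are determined by $\Pi_T$, which is independent of $X$ under $\QQ$. By \eqref{eq:epoch}, convexity and \eqref{eq:conc}, we have $\E_\QQ e^{4\Xi_{i'}}\le2(T+1)e^{4\eps s}\le e^{5\eps s}$. Now \eqref{eq:DV} gives $4\,\E\,\Xi_{i'}\le K_{i'}+5\eps s$. Therefore
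\[
K_i\le\frac12\sum_{i'\le i}K_{i'}+\beta,\qquad\text{that is,}\qquad K_i\le\sum_{i'<i}K_{i'}+2\beta .
\]
By induction $K_i\le2^i\beta$. Since $2^k\le e^{\Lambda/140}=\eps^{-1/20}$, we obtain
\begin{equation}\label{eq:final}
K_k\le s\,\eps^{1/20}.
\end{equation}

\emph{Step 5: the output.} If $\sigma\le T$, then $R_{\sigma}>\Gamma^{1/2}$ or $\rho_{j,\sigma}<\Gamma^{-1/2}$ for some $j$. We have $\E(\log R_{\sigma\wedge T})_+\le K_k+1$. We also have $\E[1/\rho_{j,\sigma\wedge T}]=1$, because Step 3 identifies $\rho_{j,\sigma\wedge T}$ as a positive likelihood ratio. Markov's inequality and \eqref{eq:final} give
\[
\PP(\sigma\le T)\le\frac{40(K_k+1)}{c_0s}+T\,\Gamma^{-1/2}\le C\eps^{1/20}.
\]
Finally, apply \eqref{eq:DV} to $V=c_0s\cos^2(\Xh,X)\one\{\sigma>T\}$. Under $\QQ$ the line spanned by $\Xh$ is independent of $X$, so \eqref{eq:conc} yields $\E V\le K_k+4\eps s+\log2$. Hence $\E\cos^2(\Xh,X)\le C\eps^{1/20}$. Adding the exceptional sets of Step 1 and the error from the second reduction changes only the constant. Since $\eps^{1/20}=(S/n^2)^{1/140}$, the proof is complete.
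\end{proof}

\end{document}
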